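# Two-Way Secure Distributed Source Coding with Side Information: A Single-Letter Criterion for Positive Equivocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Charlie convey correlated finite-alphabet memoryless sources losslessly to Bob, who has side information and may talk back for any number of rounds. Eve also has side information. She listens to one of the two channels and wants the source of that channel. We determine, for every source distribution, when a positive equivocation rate is achievable. The criterion is a finite, single-letter system of convex inequalities, and it yields a dichotomy. Either one feedback message is enough for a positive equivocation rate, or, in every code of every length, Eve recovers the whole source with error probability at most $3/2$ times Bob's. This follows from a theorem on public data exchange among any number of terminals, of which at most one has side information that need not be conveyed. For that problem we find the exact exponent of the largest ratio of Eve's error probability to that of the terminals. We also give a single-letter outer bound on the two-way compression-equivocation region. It is tight in some special cases and can be strictly below the secret key capacity. The region itself is not determined in general.

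## 1 Introduction

When sensors report correlated data to a receiver, an eavesdropper with observations of her own learns something from each message. The first question about such a system is whether anything can be kept from her once the receiver has decoded.

Feedback changes the answer. A receiver who can point out the blocks on which he is confident may gain secrecy even against an eavesdropper with better observations. Feedback also makes converses difficult, since useful protocols act jointly on many source letters and the number of rounds is unbounded.

Salimi, Salmasizadeh and Aref [1] studied two senders, each protecting its own source against an eavesdropper on its own channel. They proposed two-way communication, multiple receivers and multiple eavesdroppers as further problems. In this paper, we determine when positive equivocation is possible in the two-way model, including its extension to multiple receivers and eavesdroppers.

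### 1.1 Related Works

Prabhakaran and Ramchandran [2] found the minimum leakage for one sender and a silent receiver. Two senders with one tapped channel were considered in [3], and Villard and Piantanida [4] obtained the exact lossless region for that setting. Bounds with two equivocations were given in [1]. These results concern one-way communication.

Under unlimited interaction, the general converses known to us go through secret key agreement. Equivocation can be turned into key by privacy amplification, so it is at most the secret key capacity [5], [6], and hence at most the intrinsic information [7]. Vippathalla, Chan, Kashyap and Zhou [8] studied this relation for secure omniscience, where every terminal learns all the data. They conjectured that the equivocation can be zero when the key capacity is positive, and proved this for two-message protocols. Ozols, Smith and Smolin [9] obtained a closely related separation by quantum methods, for sources in which any two of the three observations determine the third.

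For positivity of the key capacity, the general criteria of Orlitsky and Wigderson [10] and of Gohari, Günlü and Kramer [11] involve an unbounded block length. Single-letter thresholds are known for particular families, such as erasure sources with a binary party [7], [11]. The intrinsic information does not decide the question [12].

### 1.2 Our Contribution

We show that, for secure source coding, positivity has a single-letter answer for every finite source.

- Theorem 1 treats public data exchange in which at most one terminal has side information that need not be conveyed. One concave program gives the exact exponent of the terminals' best advantage over Eve and decides whether positive equivocation is achievable. Secure omniscience is a special case.
- Theorem 2 gives an explicit criterion for the two-way version of the model in [1].
- Theorem 3 is an outer bound on the two-way region. Its bound on a single equivocation never exceeds the intrinsic information, and is zero exactly when no positive equivocation is achievable.

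Our code selects two candidate sequences per block, following the advantage distillation schemes of [5], [7], [11]. The main new ingredient is the matching converse. It uses the cut-and-paste property of protocols, which was combined with Bhattacharyya coefficients in [13]. For two terminals, Lemma 1 is a classical counterpart of the multiplicativity of maximum output fidelity [14]. The auxiliary variables of Theorem 3 are conditional copies as in [15], and the bound is analogous to Rains' bound on distillable entanglement [16].

Section 2 defines the models and section 3 states the theorems. Section 4 treats special cases and section 5 concludes. The theorems are proved in the appendix.

## 2 Two-Way Model

All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. The letter $p$ denotes the source distribution, its marginals and their product extensions. Each party may use private randomness, independent of everything else. Eve is passive.

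Alice, Bob, Charlie and Eve observe $A^N,B^N,C^N,E^N$, respectively, drawn i.i.d. from $p(a,b,c,e)$. One noiseless two-way channel joins Alice and Bob, and another joins Charlie and Bob.

***Definition 1***: A two-way code of length $N$ is a finite sequence of messages whose speakers, channels and finite alphabets are fixed in advance. Each message is a function of the speaker's observation, its private randomness, and the earlier messages on its channels. Let $T_A,T_C$ be the transcripts of the two channels and let $T=(T_A,T_C)$. Let $M_A$ be the product of the alphabet sizes of Alice's messages, and define $M_C$ likewise. Bob estimates $(A^N,C^N)$ from $(T,B^N)$ with error probability $P_e$.

***Definition 2***: A nonnegative quadruple $(R_A,R_C,\Delta_A,\Delta_C)$ is achievable if for every $\varepsilon>0$ some code has $P_e\le\varepsilon$ and

$$\log M_A\le N(R_A+\varepsilon),\qquad H(A^N|T_A,E^N)\ge N(\Delta_A-\varepsilon),$$

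$$\log M_C\le N(R_C+\varepsilon),\qquad H(C^N|T_C,E^N)\ge N(\Delta_C-\varepsilon).$$

The Slepian-Wolf region is given by

$$R_A\ge H(A|B,C),\quad R_C\ge H(C|A,B),\quad R_A+R_C\ge H(A,C|B).\tag{1}$$

We also use a model with a single public channel.

***Definition 3***: In the *exchange problem* there are terminals $0,1,\dots,m$, with $m\ge1$, and an i.i.d. source $p(x,y,e)$, where $x=(x_0,\dots,x_m)$. Terminal $0$ observes $(X_0^N,Y^N)$, terminal $i\ge1$ observes $X_i^N$, and Eve observes $E^N$. The terminals interact as in Definition 1, but everyone, including Eve, hears the whole transcript $T$. Each terminal then outputs an estimate of $X^N$ as a function of $T$ and its observation.

Here $P_e$ is the probability that some terminal is wrong, and $P_{\rm Eve}$ is the least error probability of an estimate of $X^N$ from $(T,E^N)$. An equivocation rate $\Delta$ is achievable if for every $\varepsilon>0$ some protocol has $P_e\le\varepsilon$ and $H(X^N|T,E^N)\ge N(\Delta-\varepsilon)$.

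With $Y$ constant, this is secure omniscience [8]. With $m=1$, $X_0$ constant and $X_1=A$, it is the two-way form of the problem in [2], which we call the *one-sender problem* $(A,Y,E)$.

## 3 Two-Way Secure Compression of Sources

For $S\subseteq\{1,\dots,m\}$, let $[x,x']_S$ be the tuple that agrees with $x'$ on $S$ and with $x$ elsewhere. Its component $0$ is always $x_0$.

***Definition 4***: Let $\mathcal Q$ be the set of distributions $Q$ of $(X,X',Y,E)$ under which $p(X,Y,E)>0$ almost surely and $(X,X',E)$ has the same distribution as $(X',X,E)$. The marginal of $(X,Y,E)$ need not be $p$. Put

$$J_S(Q)=H_Q(E|X,X',Y)+\mathbb E_Q\log\frac{p(X,Y,E)}{p([X,X']_S,Y)},$$

which may be $+\infty$. The *advantage exponent* is

$$\theta=\sup_{Q\in\mathcal Q}\ \min_{\emptyset\ne S\subseteq\{1,\dots,m\}}J_S(Q).\tag{2}$$

The set $\mathcal Q$ is a polytope and each $J_S$ is concave. Taking $(X,Y,E)\sim p$ and $X'=X$ shows that $\theta\ge0$.

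***Theorem 1 (exchange problem)***: For every source in Definition 3, the following hold.

(a) If $\theta<\infty$, every protocol of every length $N$ satisfies

$$P_{\rm Eve}\le\left(1+2^{N\theta-1}\right)P_e.\tag{3}$$

(b) If $0<c<\theta$, then for all large $N$ some protocol satisfies $P_{\rm Eve}>2^{Nc}P_e$.

(c) A positive equivocation rate is achievable if and only if $\theta>0$.

For one sender, the condition $\theta=0$ has an explicit form.

***Definition 5***: Given $p(a,y,e)$, let $\mathcal E_{aa'}=\{e:p(a,e)p(a',e)>0\}$. We say that *$E$ dominates $Y$ for $A$* if for every pair $a\ne a'$ there are numbers $\lambda_e>0$ such that, for all $y$,

$$\sum_{e\in\mathcal E_{aa'}}\lambda_e\,p(a,y,e)\le p(a',y),\qquad \sum_{e\in\mathcal E_{aa'}}\lambda_e^{-1}p(a',y,e)\le p(a,y).\tag{4}$$

***Theorem 2 (positive equivocation)***: Consider the model of Definitions 1 and 2.

(a) If $E$ dominates $(B,C)$ for $A$, then in every code, whatever its length and rates, Eve can recover $A^N$ from $(T_A,E^N)$ with error probability at most $\frac32P_e$. The symmetric statement holds for Charlie.

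(b) Let $(R_A,R_C)$ satisfy the inequalities (1) strictly. Some $\Delta_A>0$ is achievable at these rates if and only if $E$ does not dominate $(B,C)$ for $A$. Some $\Delta_C>0$ is achievable if and only if $E$ does not dominate $(A,B)$ for $C$. If neither domination holds, both can be positive simultaneously. In each case one feedback message per channel suffices, of arbitrarily small positive rate.

The system (4) is convex in $\lambda$. It is also a finite system of polynomial inequalities after clearing denominators, so the criterion is decidable for rational $p$.

If $A-E-Y$ is a Markov chain, then (4) holds with $\lambda_e=p(a'|e)/p(a|e)$. Section 4 shows that domination is strictly more general. Domination passes to products of independent sources: multiply the weights, using weight $1$ in a component where the two letters agree. Hence two sources that each allow no equivocation allow none when coded jointly.

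Next we bound how large the equivocations can be. Call a random variable $A'$ on the alphabet of $A$ a *replica* of $A$ if $(A,A',E)$ and $(A',A,E)$ have the same distribution. No Markov condition is imposed.

***Theorem 3 (outer bound)***: If $(R_A,R_C,\Delta_A,\Delta_C)$ is achievable, then (1) holds and there are replicas $A'$ of $A$ and $C'$ of $C$, jointly distributed with $(A,B,C,E)\sim p$, such that

$$\Delta_A\le H(A'|B,C)-H(A|B,C)-I(A';E|A,B,C),\tag{5}$$

$$\Delta_C\le H(C'|A,B)-H(C|A,B)-I(C';E|A,B,C),\tag{6}$$

$$\Delta_A+\Delta_C\le H(A',C'|B)-H(A,C|B)-I(A',C';E|A,B,C),\tag{7}$$

$$\Delta_A\le R_C+H(A'|B)-H(A,C|B)-I(A';E|A,B,C),\tag{8}$$

$$\Delta_C\le R_A+H(C'|B)-H(A,C|B)-I(C';E|A,B,C).\tag{9}$$

The right sides are concave in the channel $p(a',c'|a,b,c,e)$ and the replica conditions are linear. The bound can therefore be evaluated by convex optimization. For a single equivocation, put $Y=(B,C)$ and

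$$\Psi=\max_{A'\text{ a replica of }A}\ \{H(A'|Y)-H(A|Y)-I(A';E|A,Y)\}.\tag{10}$$

***Corollary 3.1***: Every achievable $\Delta_A$ is at most $\Psi$. For every $\bar E$ with $(A,Y)-E-\bar E$, we have $\Psi\le I(A;Y|\bar E)$. Moreover, $\Psi=0$ if and only if $E$ dominates $Y$ for $A$.

The first claim is (5). For the second, generate $\bar E$ from $E$ alone. By data processing, the objective in (10) is at most

$$H(A',Y)+H(\bar E|A,A',Y)-H(A,Y,\bar E)\le H(A'|Y,\bar E)-H(A|Y,\bar E),$$

and $H(A'|Y,\bar E)\le H(A'|\bar E)=H(A|\bar E)$.

For the third, the objective equals $H(A',Y)+H(E|A,A',Y)-H(A,Y,E)$. Since $H(A',Y)\le-\mathbb E\log p(A',Y)$, we get $0\le\Psi\le\theta$, where $\theta$ is the exponent of the one-sender problem. Under domination, $\theta=0$ by Lemma 2 in the appendix. Otherwise Theorem 2 gives some $\Delta_A>0$, so $\Psi>0$.

## 4 Special Cases

***Case 1. Degraded eavesdropper***: Suppose that $(A,C)-B-E$ is a Markov chain. This includes two cases studied in [1]: Eve has no side information, or Bob knows her side information.

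***Corollary 4.1***: In this case, a nonnegative quadruple is achievable if and only if the pair

$$\big(\min\{R_A,H(A|E)-\Delta_A\},\ \min\{R_C,H(C|E)-\Delta_C\}\big)$$

lies in the region (1). Feedback does not enlarge the achievable region.

Slepian-Wolf binning at this pair of rates achieves the quadruple, since a message reduces equivocation by at most its length. For the converse, the Markov chain gives

$$I(A',C';E|B)\le I(A',C',A,C;E|B)=I(A',C';E|A,B,C).$$

Hence the right side of (7) is at most

$$H(A',C'|B,E)-H(A,C|B)\le H(A|E)+H(C|E)-H(A,C|B).$$

In the same way, the two terms containing $A'$ in (5) or (8) total at most $H(A|E)$, and those containing $C'$ in (6) or (9) total at most $H(C|E)$. Together with (1), these are the required inequalities.

***Case 2. Conditionally independent side information***: Suppose that $Y-A-E$ is a Markov chain, with $Y=(B,C)$ and $p(a)>0$ for all $a$. Put

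$$Z(a,a')=\sum_e\sqrt{p(e|a)p(e|a')},\qquad \ell(a,a')=\min_{y:\,p(y|a)>0}\frac{p(y|a')}{p(y|a)}.$$

***Corollary 4.2***: Some $\Delta_A>0$ is achievable if and only if $Z(a,a')^2>\ell(a,a')\ell(a',a)$ for some $a\ne a'$.

After rescaling $\lambda$, the system (4) becomes

$$\sum_{e\in\mathcal E_{aa'}}\lambda_ep(e|a)\le\ell(a,a'),\qquad\sum_{e\in\mathcal E_{aa'}}\lambda_e^{-1}p(e|a')\le\ell(a',a).$$

By Cauchy-Schwarz, this requires $Z(a,a')^2\le\ell(a,a')\ell(a',a)$. Conversely, under that inequality a suitable multiple of $\sqrt{p(e|a')/p(e|a)}$ is a solution.

For example, let $A$ be a uniform bit and $C$ be constant. Let Bob and Eve see $A$ through independent binary symmetric channels with crossover probabilities $\alpha,\beta\in(0,\frac12)$. Without feedback, positive equivocation requires $\beta>\alpha$, since otherwise Eve can simulate Bob. With feedback, the exact condition is

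$$2\sqrt{\beta(1-\beta)}>\frac{\alpha}{1-\alpha}.\tag{11}$$

For $\alpha=0.1$, the threshold on $\beta$ falls from $0.1$ to about $0.0031$. The secret key capacity, which in Case 2 equals $I(A;Y|E)$ [5], [6], is positive for every $\beta>0$.

The bound $\Psi$ can also be tight at a positive value below the key capacity. Keep $A$ uniform and $C$ constant. With probability $\sigma$ Bob sees $A$ exactly, and otherwise he sees it through a binary symmetric channel with crossover probability $\alpha<\frac12$. He knows which case occurs. Eve sees $A$ through an independent erasure channel with erasure probability $\epsilon$.

***Corollary 4.3***: If $0<\epsilon\le\alpha/(1-\alpha)$, the largest achievable $\Delta_A$ with unrestricted rates is $\sigma\epsilon$.

To achieve it, Bob lists his noisy positions and Alice reveals those bits. For the converse, note that a replica equals $A$ whenever $E$ is not erased. Split the objective in (10) according to Bob's state.

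- In the exact state, the objective is the conditional entropy of $A'$ given $(A,E)$, which is at most $\epsilon$.
- In the noisy state, let $d$ be the conditional probability that $A'\ne A$. The entropy difference is at most $\mathbb E\log[p(A|B)/p(A'|B)]\le d\log\frac{1-\alpha}{\alpha}$. The mutual information is at least $d\log\frac1\epsilon$, because $A'\neq A$ forces an erasure. This state contributes at most zero.

For $\sigma=\frac12$ and $\alpha=\epsilon=0.1$, Eve can simulate Bob's channel, so the one-way equivocation is $0$. The two-way equivocation is $0.05$, while the key capacity is $\epsilon[1-(1-\sigma)h(\alpha)]\approx0.0766$.

***Case 3. Multiple receivers and eavesdroppers***: Let $k\ge2$ senders observe $A_1,\dots,A_k$. Receivers with side information $B_1,\dots,B_r$ must each recover all the sources. Channel $i$ is a two-way medium shared by sender $i$ and all the receivers. Non-colluding eavesdroppers observe $E_1,\dots,E_s$. Let $\Delta_{ij}$ be the equivocation rate of $A_i$ given $E_j$ and the transcript of channel $i$, and put $Y_i=((A_l)_{l\ne i},B_1,\dots,B_r)$.

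***Corollary 4.4***: With unrestricted rates, a given set of the $\Delta_{ij}$ can be simultaneously positive if and only if, for each of them, $E_j$ does not dominate $Y_i$ for $A_i$.

For the converse, merge all legitimate parties other than sender $i$, as in the proof of Theorem 2. For achievability, give each pair $(i,j)$ its own segment of the source. In that segment the other senders reveal their sources on their own channels, and the receivers reveal their side information on a channel other than $i$. Every receiver then holds $Y_i$. One of them runs the protocol of Theorem 1(c) with sender $i$, and all of them decode.

***Case 4. Secure omniscience***: Let $Y$ be constant in the exchange problem. For pairs $(x,x')$ with nonzero numerator, put

$$\rho_S(x,x')=\frac{\sum_e\sqrt{p(x,e)p(x',e)}}{\sqrt{p([x,x']_S)\,p([x',x]_S)}}\in(0,\infty].$$

***Corollary 4.5***: Omniscience with a positive equivocation rate is achievable if and only if some distribution $\mu$ on these pairs satisfies $\mathbb E_\mu\log\rho_S>0$ for every nonempty $S\subseteq\{1,\dots,m\}$. For two terminals observing $A$ and $B$, this says that

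$$\sum_e\sqrt{p(a,b,e)p(a',b',e)}>\sqrt{p(a,b')p(a',b)}\quad\text{for some }a,a',b,b'.\tag{12}$$

Indeed, the symmetry of $Q$ gives

$$J_S(Q)=\mathbb E_Q\log\frac{\sqrt{p(X,E)p(X',E)}}{Q(E|X,X')\sqrt{p([X,X']_S)\,p([X',X]_S)}}.$$

The choice $Q(e|x,x')\propto\sqrt{p(x,e)p(x',e)}$ maximizes this for all $S$ at once, with value $\mathbb E\log\rho_S$. Any $\mu$ may be symmetrized, because $\rho_S$ is symmetric.

Condition (12) is the one-letter case, in Bhattacharyya form, of the key agreement criterion in [11], where it is a sufficient condition. Corollary 4.5 shows that it is the exact condition for secure omniscience. For the first binary example in Case 2, it reduces to (11). Every such source that violates (11) has the property conjectured in [8].

## 5 Conclusion

We have determined when two-way lossless source coding can leave a positive equivocation rate at an eavesdropper who taps one channel. The criterion is single-letter, although the codes are not restricted in length or number of rounds. When it fails, Eve decodes the entire source almost as reliably as Bob does. The same dichotomy holds for secure omniscience.

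The optimal equivocation rates remain open in general, as does the case where Eve hears both channels at once and only Bob decodes. An extension of Theorem 1 to two terminals with side information that need not be conveyed would include positivity of the secret key capacity, since the data could be an independent message.

## Appendix: Proofs

We use two standard facts [17].

1. A nonempty conditional type class of length $n$, with conditional entropy $H$, has between $2^{nH-O(\log n)}$ and $2^{nH}$ elements.
2. Independent random binning of i.i.d. sources $(X_j)$ at rates $r_j$ allows decoding with side information $W$, with vanishing average error, if $\sum_{j\in K}r_j>H(X_K|X_{K^c},W)$ for every nonempty $K$.

We also use the factorization of protocols. Given the observations, the probability of a transcript $t$ is a product with one factor $\phi_i$ for each party. This factor is the probability, over the private randomness of party $i$, that it sends its messages in $t$ when it receives the other messages in $t$. It depends only on that party's observation and the part of $t$ that it sees.

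### Proof of Theorem 1

Bold letters denote sequences, and $S$ ranges over the nonempty subsets of $\{1,\dots,m\}$. For a nonnegative function $u$ on $\mathcal Y^N$, write

$$p(\mathbf x,u,\mathbf e)=\sum_{\mathbf y}u(\mathbf y)p(\mathbf x,\mathbf y,\mathbf e),\qquad p(\mathbf x,u)=\sum_{\mathbf y}u(\mathbf y)p(\mathbf x,\mathbf y).$$

***Lemma 1***: If $\theta<\infty$, then for all $N$, all $\mathbf x\ne\mathbf x'$ and all $u,v\ge0$,

$$\sum_{\mathbf e}\sqrt{p(\mathbf x,u,\mathbf e)\,p(\mathbf x',v,\mathbf e)}\le2^{N\theta}\max_S\sqrt{p([\mathbf x,\mathbf x']_S,u)\,p([\mathbf x',\mathbf x]_S,v)}.\tag{13}$$

*Proof.* Let $F$ be the left side, which we may assume is positive, and let $G_S$ be the square root on the right. Construct random sequences as follows.

- The pair $(\mathbf X,\mathbf X')$ is $(\mathbf x,\mathbf x')$ or $(\mathbf x',\mathbf x)$, each with probability $\frac12$.
- Independently, $\mathbf E=\mathbf e$ with probability $r(\mathbf e)=\sqrt{p(\mathbf x,u,\mathbf e)p(\mathbf x',v,\mathbf e)}/F$.
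- Put $\nu=u$ if $\mathbf X=\mathbf x$, and $\nu=v$ otherwise. Draw $\mathbf Y=\mathbf y$ with probability $\nu(\mathbf y)p(\mathbf X,\mathbf y,\mathbf E)/p(\mathbf X,\nu,\mathbf E)$.

Averaging over the two values of $\mathbf X$ gives

$$H(\mathbf Y,\mathbf E|\mathbf X,\mathbf X')+\mathbb E\log[\nu(\mathbf Y)p(\mathbf X,\mathbf Y,\mathbf E)]=\mathbb E\log\frac{p(\mathbf X,\nu,\mathbf E)}{r(\mathbf E)}=\log F.$$

Jensen's inequality, applied for each value of $\mathbf X$, gives

$$H(\mathbf Y|\mathbf X,\mathbf X')+\mathbb E\log[\nu(\mathbf Y)p([\mathbf X,\mathbf X']_S,\mathbf Y)]\le\log G_S.$$

Subtracting, with the value $+\infty$ allowed, we obtain

$$\log\frac F{G_S}\le H(\mathbf E|\mathbf X,\mathbf X',\mathbf Y)+\mathbb E\log\frac{p(\mathbf X,\mathbf Y,\mathbf E)}{p([\mathbf X,\mathbf X']_S,\mathbf Y)}.\tag{14}$$

Let $Q$ be the distribution of the four sequences at a uniformly chosen time index. By construction, $Q\in\mathcal Q$. The entropy in (14) is at most $NH_Q(E|X,X',Y)$, and the expectation is additive over time. So the right side of (14) is at most $NJ_S(Q)$. By (2), some $S$ has $J_S(Q)\le\theta$. ∎

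**Part (a).** Fix a protocol and a transcript $t$. Let $\mathcal K_t$ be the set of $\mathbf x$ such that each terminal $i\ge1$, on observing $\mathbf x_i$ and $t$, outputs $\mathbf x$. Define

$$\Phi(\mathbf x)=\prod_{i=1}^m\phi_i(t|\mathbf x_i),$$

$$u_{\mathbf x}(\mathbf y)=\phi_0(t|\mathbf x_0,\mathbf y)\,\mathbf 1\{\text{terminal 0 outputs }\mathbf x\text{ from }(t,\mathbf x_0,\mathbf y)\}.$$

Let $w_{t,\mathbf e}(\mathbf x)$ be the probability that $T=t$, $E^N=\mathbf e$, $X^N=\mathbf x$ and all terminals are correct. It equals $\Phi(\mathbf x)p(\mathbf x,u_{\mathbf x},\mathbf e)$ for $\mathbf x\in\mathcal K_t$, and is zero otherwise.

Let Eve output a maximizer $\mathbf x^*$ of $w_{t,\mathbf e}$. Every other $\mathbf x$ satisfies $w_{t,\mathbf e}(\mathbf x)\le\sqrt{w_{t,\mathbf e}(\mathbf x)w_{t,\mathbf e}(\mathbf x^*)}$. Therefore

$$P_{\rm Eve}\le P_e+\sum_t\ \sum_{\{\mathbf x,\mathbf x'\}\subseteq\mathcal K_t}\ \sum_{\mathbf e}\sqrt{w_{t,\mathbf e}(\mathbf x)w_{t,\mathbf e}(\mathbf x')},\tag{15}$$

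where the middle sum is over unordered pairs of distinct elements.

For distinct $\mathbf x,\mathbf x'\in\mathcal K_t$, consider the event

$$\{T=t,\ X^N=[\mathbf x,\mathbf x']_S,\ \text{terminal 0 outputs }\mathbf x\}.$$

Its probability is

$$\pi_t(\mathbf x,\mathbf x',S)=\Phi([\mathbf x,\mathbf x']_S)\,p([\mathbf x,\mathbf x']_S,u_{\mathbf x}).$$

On this event the terminals in $S$ output $\mathbf x'$ and all the others output $\mathbf x$, so an error occurs. The outputs also determine $(\mathbf x,\mathbf x',S)$, so these events are pairwise disjoint. Summing over ordered pairs,

$$\sum_t\sum_{(\mathbf x,\mathbf x')}\sum_S\pi_t(\mathbf x,\mathbf x',S)\le P_e.\tag{16}$$

Since $\Phi$ is a product, $\Phi(\mathbf x)\Phi(\mathbf x')=\Phi([\mathbf x,\mathbf x']_S)\Phi([\mathbf x',\mathbf x]_S)$. Lemma 1 with $u=u_{\mathbf x}$ and $v=u_{\mathbf x'}$ then gives

$$\begin{aligned}\sum_{\mathbf e}\sqrt{w_{t,\mathbf e}(\mathbf x)w_{t,\mathbf e}(\mathbf x')}&\le2^{N\theta}\max_S\sqrt{\pi_t(\mathbf x,\mathbf x',S)\,\pi_t(\mathbf x',\mathbf x,S)}\\&\le2^{N\theta-1}\sum_S[\pi_t(\mathbf x,\mathbf x',S)+\pi_t(\mathbf x',\mathbf x,S)].\end{aligned}$$

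Inserting this in (15) and using (16) proves (3).

**Part (b).** Choose $c'$ with $c<c'<\theta$, and $Q\in\mathcal Q$ with $J_S(Q)>c'$ for every $S$. We may take $Q$ rational. Indeed, rational points are dense among the members of $\mathcal Q$ with a given support, and on that set each $J_S$ is continuous or identically infinite.

For each $i\ge1$ we have $Q(X_i\ne X_i')>0$. Otherwise

$$J_{\{i\}}(Q)=\mathbb E_Q\log\frac{p(E|X,Y)}{Q(E|X,X',Y)}\le0.$$

Let $n$ be a multiple of the denominators of $Q$, and fix $(\mathbf x,\mathbf x')$ of length $n$ and joint type $Q_{XX'}$. By symmetry, $(\mathbf x',\mathbf x)$ has the same type. Also $\mathbf x_i\ne\mathbf x_i'$ for $i\ge1$. Let $D$ be the set of $\mathbf y$ for which $(\mathbf x,\mathbf x',\mathbf y)$ has type $Q_{XX'Y}$, and define $D'$ likewise using $(\mathbf x',\mathbf x,\mathbf y)$.

The protocol is as follows.

1. Terminal 0 announces whether its observation lies in $(\{\mathbf x_0\}\times D)\cup(\{\mathbf x_0'\}\times D')$. Each terminal $i\ge1$ announces whether its observation lies in $\{\mathbf x_i,\mathbf x_i'\}$.
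2. If any answer is no, every terminal reveals its part of $X^n$.
3. Otherwise only dummy symbols are sent. Terminal $i\geq1$ outputs whichever of $\mathbf x,\mathbf x'$ matches its observation. Terminal 0 outputs $\mathbf x$ if its observation lies in $\{\mathbf x_0\}\times D$, and $\mathbf x'$ otherwise.

Put $\kappa=-H_Q(Y,E|X,X')-\mathbb E_Q\log p(X,Y,E)$. An error requires $(X^n,Y^n)$ to lie in $\{[\mathbf x,\mathbf x']_S\}\times D$ or $\{[\mathbf x',\mathbf x]_S\}\times D'$ for some nonempty $S$. Each of these sets has probability at most

$$2^{n[H_Q(Y|X,X')+\mathbb E_Q\log p([X,X']_S,Y)]}=2^{-n(\kappa+J_S(Q))}.$$

Hence

$$P_e\le\delta_n:=2^{m+1-n(\kappa+c')}.\tag{17}$$

Now take any $\mathbf e$ for which $(\mathbf x,\mathbf x',\mathbf e)$ has type $Q_{XX'E}$. There are at least $2^{nH_Q(E|X,X')-O(\log n)}$ such sequences. By symmetry, $(\mathbf x',\mathbf x,\mathbf e)$ has the same type. Counting the $\mathbf y$ that complete each triple to type $Q$ shows that both $p(\mathbf x,\mathbf 1_D,\mathbf e)$ and $p(\mathbf x',\mathbf 1_{D'},\mathbf e)$ are at least

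$$2^{n[H_Q(Y|X,X',E)+\mathbb E_Q\log p(X,Y,E)]-O(\log n)}.$$

The transcript is the same on $\{\mathbf x\}\times D$ and $\{\mathbf x'\}\times D'$. Thus

$$P_{\rm Eve}\ge\sum_{\mathbf e}\min\{p(\mathbf x,\mathbf 1_D,\mathbf e),\,p(\mathbf x',\mathbf 1_{D'},\mathbf e)\}\ge2^{-n\kappa-O(\log n)}.\tag{18}$$

In particular, $\kappa\ge0$. For a general length $N$, use the largest admissible $n\le N$ and reveal the boundedly many remaining symbols. Then (17) and (18) prove (b).

**Part (c).** If $\theta=0$, then $P_{\rm Eve}\le\frac32P_e$ by (a), and Fano's inequality forces the equivocation rate to zero.

Suppose that $\theta>0$. Let $W$ be the transcript of the length-$n$ protocol above, with $n$ large enough that $\delta_n\le\frac12$. By Fano's inequality, the entropy of $X^n$ given $W$ and the observation of any one terminal is at most

$$\eta_n=h(\delta_n)+n\delta_n\log|\mathcal X|=O(n\delta_n).$$

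Every distribution $q$ has entropy at least $-\log\max q\ge1-\max q$. So $H(X^n|W,E^n)\ge P_{\rm Eve}$. By (17) and (18), we can fix $n$ such that

$$\gamma:=H(X^n|W,E^n)-2(m+1)\eta_n>0.$$

Run the protocol in parallel on $L$ independent blocks. Then let each terminal broadcast a bin index of its part of $X^{nL}$, of length $\lceil2L\eta_n\rceil$ bits. By the binning theorem and a union bound over the terminals, there are binning maps for which all terminals decode with error tending to zero as $L\to\infty$. The indices reduce Eve's entropy by at most their total length. Her equivocation is therefore at least $L\gamma-(m+1)$, and the rate $\gamma/n$ is achievable. ∎

In the one-sender problem, this code consists of one message from terminal 0 followed by one message from terminal 1.

### Proof of Theorem 2

***Lemma 2***: In the one-sender problem $(A,Y,E)$, we have $\theta=0$ if and only if $E$ dominates $Y$ for $A$.

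*Proof.* Assume domination. Choose weights $\lambda_{aa'}(e)$ for one ordering of each pair, and put $\lambda_{a'a}=1/\lambda_{aa'}$ and $\lambda_{aa}=1$. The first inequality in (4) then holds for all ordered pairs.

Let $Q\in\mathcal Q$. By symmetry, $E\in\mathcal E_{AA'}$ almost surely and $\mathbb E_Q\log\lambda_{AA'}(E)=0$. By (4), $p(A',Y)>0$ almost surely. Jensen's inequality and (4) give

$$J_{\{1\}}(Q)=\mathbb E_Q\log\frac{\lambda_{AA'}(E)\,p(A,Y,E)}{Q(E|A,A',Y)\,p(A',Y)}\le0.$$

Hence $\theta=0$.

Conversely, suppose that (4) has no solution for some pair $a\neq a'$. Let $K$ be the set of $(f,g)\in\mathbb R^{\mathcal Y}\times\mathbb R^{\mathcal Y}$ for which some positive weights satisfy, for all $y$,

$$f(y)\ge\sum_{e\in\mathcal E_{aa'}}\lambda_ep(a,y,e),\qquad g(y)\ge\sum_{e\in\mathcal E_{aa'}}\lambda_e^{-1}p(a',y,e).$$

This set is nonempty, convex and upward closed. It is closed because a bound on $(f,g)$ keeps every $\lambda_e$, $e\in\mathcal E_{aa'}$, in a compact subset of $(0,\infty)$.

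The point $(p(a',\cdot),p(a,\cdot))$ is not in $K$, so a linear functional $(u,v)$ strictly separates it from $K$. Since $K$ is upward closed, $u,v\ge0$. Thus

$$\begin{aligned}p(a',u)+p(a,v)&<\inf_\lambda\sum_{e\in\mathcal E_{aa'}}[\lambda_ep(a,u,e)+\lambda_e^{-1}p(a',v,e)]\\&=2\sum_e\sqrt{p(a,u,e)p(a',v,e)}.\end{aligned}$$

The left side is at least $2\sqrt{p(a',u)p(a,v)}$. If $\theta$ were zero, this would contradict Lemma 1 with $N=1$. ∎

**Part (a).** Merge Bob and Charlie into terminal 0, with $Y=(B,C)$. Then $T_A$ is the transcript of a one-sender protocol. The factorization

$$\Pr[T=t|\mathbf a,\mathbf b,\mathbf c,\mathbf e]=\phi_A(t_A|\mathbf a)\,\phi_C(t_C|\mathbf c)\,\phi_B(t|\mathbf b)\tag{19}$$

shows that $T_C-(T_A,Y^N)-A^N$ is a Markov chain. Hence the best estimate of $A^N$ from $(T_A,Y^N)$ has error at most $P_e$. Let terminal 0 use this estimate and let Alice output $A^N$. Lemma 2 and Theorem 1(a) give the claim.

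**Part (b).** Necessity follows from (a) and Fano's inequality. For sufficiency, suppose first that neither domination holds. Split the source into segments of relative lengths $\tau,\tau,1-2\tau$.

- In the first segment, Charlie reveals his source on his own channel. Bob then runs the code of Theorem 1(c) with Alice, using $Y=(B,C)$. By Lemma 2, this gives a positive equivocation rate on Alice's channel.
- In the second segment, Alice and Charlie exchange roles.
- In the third segment, they use a Slepian-Wolf code at rates slightly below $(R_A,R_C)$.

The segments and their transcripts are independent, so their equivocations add and both totals are positive. The first two segments cost $O(\tau)$ bits per source symbol, including feedback, so the rate constraints hold for small $\tau$. Bob speaks once on each channel. If only one equivocation is required, omit the other special segment. ∎

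### Proof of Theorem 3

Write $X_A=A$, $X_C=C$ and $X=(A,C)$. Inequalities (1) and (5)–(9) are the nontrivial instances of

$$\sum_{i\in S}\Delta_i-\sum_{i\in U}R_i\le H(X_S'|X_V,B)-H(X|X_V,B)-I(X_S';E|X,B),\tag{20}$$

where $(S,U,V)$ partitions the two senders into three possibly empty sets.

Fix a code, and let bold letters denote blocks of length $N$. For each sender $i$, draw $\mathbf X_i'$ from the posterior distribution of $\mathbf X_i$ given $(T_i,\mathbf E)$, using fresh independent randomness. The distribution of $(\mathbf X_i,\mathbf X_i',T_i,\mathbf E)$ is then unchanged when $\mathbf X_i$ and $\mathbf X_i'$ are swapped. These variables do not depend on the partition.

Consider a second run of the code in which the senders in $S$ have inputs $\mathbf x_i'$, those in $V$ have inputs $\mathbf x_i$, and those in $U$ send uniformly random messages. Its transcript has the probability distribution

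$$r(t|\mathbf x_S',\mathbf x_V,\mathbf b)=\phi_B(t|\mathbf b)\prod_{i\in S}\phi_i(t_i|\mathbf x_i')\prod_{i\in V}\phi_i(t_i|\mathbf x_i)\prod_{i\in U}M_i^{-1}.$$

We use $r$ to bound the entropy of the actual transcript. The swap symmetry gives $\mathbb E\log\phi_i(T_i|\mathbf X_i')=\mathbb E\log\phi_i(T_i|\mathbf X_i)$. Using also (19) and $\phi_i\le1$, we obtain

$$H(T|\mathbf X_S',\mathbf X_V,\mathbf B)\le-\mathbb E\log r(T|\mathbf X_S',\mathbf X_V,\mathbf B)\le H(T|\mathbf X,\mathbf B)+\sum_{i\in U}\log M_i.$$

It follows that

$$\begin{aligned}H(\mathbf X_S'|\mathbf X_V,\mathbf B)&=H(\mathbf X_S'|\mathbf X_V,\mathbf B,T)+H(T|\mathbf X_V,\mathbf B)-H(T|\mathbf X_S',\mathbf X_V,\mathbf B)\\&\ge H(\mathbf X_S'|\mathbf X,\mathbf B,T)+I(\mathbf X;T|\mathbf X_V,\mathbf B)-\sum_{i\in U}\log M_i.\end{aligned}\tag{21}$$

Fano's inequality gives

$$I(\mathbf X;T|\mathbf X_V,\mathbf B)\ge NH(X|X_V,B)-h(P_e)-NP_e\log|\mathcal X|.\tag{22}$$

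The construction of the replicas and the Markov chain $T-(\mathbf X,\mathbf B)-\mathbf E$ give

$$\begin{aligned}H(\mathbf X_S'|\mathbf X,\mathbf B,T)&=H(\mathbf X_S'|\mathbf X,\mathbf B,T,\mathbf E)+I(\mathbf X_S',T;\mathbf E|\mathbf X,\mathbf B)\\&\ge\sum_{i\in S}H(\mathbf X_i|T_i,\mathbf E)+I(\mathbf X_S';\mathbf E|\mathbf X,\mathbf B).\end{aligned}\tag{23}$$

Now let $(A,B,C,E,A',C')$ be the values of the six sequences at a uniformly chosen time index. Then $(A,B,C,E)\sim p$, and $A',C'$ are replicas. By subadditivity and concavity of conditional entropy,

$$H(\mathbf X_S'|\mathbf X_V,\mathbf B)\le NH(X_S'|X_V,B).$$

Since the source is memoryless, the same properties give

$$I(\mathbf X_S';\mathbf E|\mathbf X,\mathbf B)=NH(E|X,B)-H(\mathbf E|\mathbf X_S',\mathbf X,\mathbf B)\ge NI(X_S';E|X,B).$$

Combining these with (21)–(23) proves (20) for all partitions simultaneously, up to a term that vanishes with the $\varepsilon$ of Definition 2. The admissible distributions of $(A,B,C,E,A',C')$ form a compact set, on which the right side of (20) is continuous. A convergent subsequence as $\varepsilon\to0$ completes the proof. ∎
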